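# Sharp MMD Rates for Time-Varying Gaussian Mixtures in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal functional data give rise to curves of probability measures on a Hilbert space. López-Montero, Álvarez-López and Matabuena model such a curve by $K$ fixed Gaussian components with time-dependent weights, fitted in Maximum Mean Discrepancy (MMD). They prove the approximation rate $K^{-1/2}$ for one measure, and density without a rate for curves. We determine the worst-case rate for curves, for the Gaussian radial kernel on an infinite-dimensional separable Hilbert space. Over curves that are $\alpha$-Hölder in a Wasserstein distance, the optimal error has exact order $K^{-2\alpha/(4\alpha+1)}$ if $1/4<\alpha\le1$ and $K^{-\alpha}$ if $\alpha<1/4$. At $\alpha=1/4$ our bounds differ by a logarithmic factor. The Lipschitz rate is thus $K^{-2/5}$, and it cannot be improved even for point clouds moving at constant velocity. The loss comes from the nonnegativity of the weights. For $\alpha>1/2$, we find the exact order of the number of components when a small total negative weight is allowed, and show that unrestricted signs restore $K^{-1/2}$.

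## 1 Introduction

In a longitudinal study with functional observations, the population at time $t$ is described by a probability measure $P(t)$ on a Hilbert space. An interpretable summary of $t\mapsto P(t)$ consists of a few fixed regimes and the proportion of the population in each. López-Montero, Álvarez-López and Matabuena [1] take the regimes to be Gaussian measures and apply the resulting model to glucose monitoring data.

Two approximation results support their model. For continuous kernels bounded by one, every probability measure lies within MMD $2/\sqrt K$ of a $K$-component Gaussian mixture [1, Proposition 3(ii)]. Every Wasserstein-continuous curve is a uniform limit of mixtures with shared components [1, Proposition 8]. This paper determines how much of the first rate survives in the second setting.

**Model and objective.** Let $\mathcal X$ be an infinite-dimensional separable real Hilbert space, and let $\kappa(x,y)=e^{-\|x-y\|^2/2}$. A *temporal mixture* is

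$$
Q(t)=\sum_{k=1}^K\pi_k(t)\,\nu_k,\qquad \sum_{k=1}^K\pi_k(t)=1,\qquad t\in[0,1],
$$

where the $\nu_k$ are arbitrary Gaussian measures on $\mathcal X$ and the $\pi_k$ are measurable real functions. It has *negative mass at most* $b\in[0,\infty]$ if $\sum_k\max\{-\pi_k(t),0\}\le b$ for all $t$. The model of [1] is the case $b=0$. We consider the uniform error and the integrated error used for fitting in [1]:

$$
\mathcal L_\infty(P,Q)=\sup_t\operatorname{MMD}(P(t),Q(t)),\qquad
\mathcal L_2(P,Q)=\Big(\int_0^1\operatorname{MMD}^2(P(t),Q(t))\,dt\Big)^{1/2}.
$$

For $0<\alpha\le1$, let $\mathcal C_\alpha$ be the class of curves of probability measures with finite first moments such that

$$
W_1(P(s),P(t))\le|s-t|^\alpha .
$$

Let $K_\alpha(\varepsilon,b)$ be the least $K$ such that every $P\in\mathcal C_\alpha$ admits a $K$-component temporal mixture with negative mass at most $b$ and $\mathcal L_\infty(P,Q)\le\varepsilon$.

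**Notation.** We write $\mathcal H$ for the reproducing kernel Hilbert space of $\kappa$, and set $\Phi(x)=\kappa(x,\cdot)$ and $\varphi(x)=e^{-\|x\|^2/2}$. For a finite signed measure $\sigma$, let $\sigma(f)=\int f\,d\sigma$ and $\mu_\sigma=\int\Phi\,d\sigma$, so that $\operatorname{MMD}(\sigma,\sigma')=\|\mu_\sigma-\mu_{\sigma'}\|_{\mathcal H}$. We abbreviate

$$
\Lambda=\log(e+b/\varepsilon).
$$

Unless stated otherwise, the positive constants $c,C$, those implied by $O(\cdot)$ and $\asymp$, and the meaning of "small $\varepsilon$" depend only on $\alpha$.

### 1.1 Contributions and paper organization

Applying the static bound of [1] on a time grid and pooling the components gives $K_\alpha(\varepsilon,0)=O(\varepsilon^{-2-1/\alpha})$. The static rate would correspond to $\varepsilon^{-2}$. We show that neither is the correct order.

- **The optimal rate.** For $\alpha\ne1/4$, we prove $K_\alpha(\varepsilon,0)\asymp\varepsilon^{-\max\{2+1/(2\alpha),\,1/\alpha\}}$ (Theorem 1). The same order holds for every Wasserstein distance $W_p$ and for both errors.

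- **The cost of nonnegative weights.** For $\alpha>1/2$ and $b$ below a constant, we prove $K_\alpha(\varepsilon,b)\asymp\varepsilon^{-2}(\Lambda/(b+\varepsilon))^{1/(2\alpha)}$, whereas $K_\alpha(\varepsilon,\infty)\asymp\varepsilon^{-2}$ (Theorem 2).

- **Simple extremal curves.** In the Lipschitz case, the lower bound is attained by a point cloud moving at constant velocity in dimension $\varepsilon^{-\xi}$, for any fixed $\xi>0$. In infinite dimension, one such curve with countably many points works for all small $\varepsilon$, up to logarithms (Proposition 3).

Section 2 states these results. Sections 3 and 4 give the ingredients of the upper and lower bounds. The proofs are in Appendix B.

### Related work

*Mixture approximation.* The closest results are those of [1] recalled above. The shared-component model on $\mathbb R^d$ is due to Álvarez-López and Matabuena [2], who prove uniform-in-time approximation in $L^1$. Ma, Wu and Yang [3] study the best finite approximation of a single Gaussian location mixture. We know of no earlier lower bound or sharp rate in MMD for the temporal model.

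*Coresets and positive quadrature.* Phillips and Tai [4] show that coresets for one kernel density estimate can require order $\varepsilon^{-2}$ points in high dimension. For one measure, kernel quadrature with positive weights has strong guarantees [5], and Neumayer, Schäfer and Ullrich [6] show that it satisfies the same sharp universal bound as signed quadrature. Our results show a polynomial gap between positive and signed weights once the nodes must serve a whole curve. DeVore, Petrova, Siegel and Wojtaszczyk [7] study the general effect of constraints on Kolmogorov widths.

*Techniques.* Our construction for unrestricted signs is Heinrich's multilevel Monte Carlo method [8] combined with Maurey's sampling argument [9]. The construction for nonnegative weights keeps an increment with small probability and rescales it to remove the bias. This device is familiar from unbiased multilevel estimation [10] and gradient sparsification [11]. The lower bound adapts Korovkin's test-function argument for positive operators [12]. It also uses a Hilbert-norm analogue of the fact that diagonal tensors have full slice rank [13].

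## 2 Approximation theory

We begin with the model of [1].

**Theorem 1 (Optimal number of shared components).** *Let $0<\alpha\le1$. For small $\varepsilon$,*

$$
K_\alpha(\varepsilon,0)\asymp
\begin{cases}
\varepsilon^{-2-1/(2\alpha)},&\alpha>1/4,\\
\varepsilon^{-1/\alpha},&\alpha<1/4,
\end{cases}
$$

*and $c\,\varepsilon^{-4}\le K_{1/4}(\varepsilon,0)\le C\varepsilon^{-4}\log^5(1/\varepsilon)$.*

The optimal error is therefore of order $K^{-2/5}$ for Lipschitz curves, and $K^{-1/3}$ at the Brownian regularity $\alpha=1/2$. Below $\alpha=1/4$, a whole distribution costs no more than a single moving point. The next result shows how the cost depends on the sign constraint.

**Theorem 2 (Signed weights).** *Let $0<\alpha\le1$ and let $\varepsilon$ be small.*

*(i) If $\alpha\ne1/2$, then $K_\alpha(\varepsilon,\infty)\asymp\varepsilon^{-\max\{2,1/\alpha\}}$.*

*(ii) If $\alpha>1/2$, there is $b_0=b_0(\alpha)>0$ such that, uniformly in $0\le b\le b_0$,*

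$$
K_\alpha(\varepsilon,b)\asymp\frac1{\varepsilon^2}\left(\frac{\log(e+b/\varepsilon)}{b+\varepsilon}\right)^{1/(2\alpha)}. \tag{1}
$$

For $\alpha>1/2$, negative mass of order $\varepsilon$ thus gives no improvement in order. A small constant amount removes the polynomial loss but leaves a power of a logarithm.

In both theorems, the upper bounds use continuous weights and nonzero covariance operators. The lower bounds are proved for $\mathcal L_2$, allow degenerate components, and use translations of a fixed measure along an $\alpha$-Hölder path. Hence both theorems remain true with $\mathcal L_2$ in place of $\mathcal L_\infty$, and with any $W_p$, $1\le p\le\infty$, in place of $W_1$.

Smoothness in time beyond Lipschitz continuity does not improve the exponent $2/5$.

**Proposition 3 (Motion at constant velocity).** *Consider curves $P(t)=\operatorname{Law}(U+tv)$, where $v$ is a unit vector and $U$ is a random unit vector orthogonal to $v$. Let $K(P,\varepsilon)$ be the least number of components that achieves $\mathcal L_2\le\varepsilon$ with nonnegative weights.*

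*(i) For every $\xi>0$ and $\varepsilon\le\varepsilon_0(\xi)$, there is such a curve with $K(P,\varepsilon)\ge c_\xi\,\varepsilon^{-5/2}$, where $U$ is uniform on $O_\xi(\varepsilon^{-2})$ points of a subspace of dimension at most $\varepsilon^{-\xi}$.*

*(ii) There is one such curve, with $U$ discrete, for which $K(P,\varepsilon)\ge c\,\varepsilon^{-5/2}\log^{-6}(1/\varepsilon)$ for all small $\varepsilon$.*

Finally, suppose that we observe $n$ independent copies of a jointly measurable process with marginal curve $P$. Let $P_n(t)$ be the empirical measure at time $t$.

**Corollary 4 (Components needed for parametric accuracy).** *Let $1/4<\alpha\le1$ and $P\in\mathcal C_\alpha$. If an estimator $\widehat Q$ minimizes $\mathcal L_2(P_n,\cdot)$ to within $n^{-1/2}$ over $K$-component temporal mixtures with nonnegative weights, then*

$$
\mathbb E\,\mathcal L_2(P,\widehat Q)\le3n^{-1/2}+CK^{-2\alpha/(4\alpha+1)}.
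$$

*Every estimator with values in this model has worst-case risk at least $cK^{-2\alpha/(4\alpha+1)}$.*

Worst-case accuracy $n^{-1/2}$ therefore takes order $n^{1+1/(4\alpha)}$ components, which exceeds the number of individuals.

## 3 Construction of the shared components

Fixed components can follow a curve only by gaining and losing mass. This is cheap when the curve varies little in total variation, but a Wasserstein-continuous curve can consist of mutually singular measures. We therefore replace frequent small displacements by rare large ones with the same conditional mean. The kernel detects this change only at second order.

Let $\mathcal D_\ell$ be the set of dyadic subintervals of $[0,1)$ of length $2^{-\ell}$. For $I\in\mathcal D_\ell$, let $P_I$ be the value of $P\in\mathcal C_\alpha$ at the left endpoint of $I$, and let $I^-$ be the parent of $I$. Then $W_1(P_I,P_{I^-})\le2^{-\alpha\ell}$.

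Fix an integer $m\ge1$. For $0\le j\le m$, we call $\mathcal D_{m+j}$ *generation $j$*. With $\eta=\min\{\alpha,|4\alpha-1|/8\}$, set

$$
\theta=2^{-2\alpha m},\qquad \beta_j=2^{-\eta\min\{j,m-j\}},\qquad B=\sum_{j=0}^m\beta_j,\qquad \tau_j=\frac{2^{-2\alpha j}}{\beta_j}.
$$

We have $\tau_0=1$ and $\tau_{j+i}\le2^{-\alpha i}\tau_j$. Also $B=O(1)$ if $\alpha\ne1/4$, and $B=m+1$ if $\alpha=1/4$.

**Proposition 5 (Rare jumps).** *There are random elements $X_I\sim P_I$ and $Y_I$, indexed by generations $0,\dots,m$, such that*

$$
\mathbb E[Y_I-X_I\mid X_I]=0,\qquad \mathbb E\|Y_I-X_I\|^2\le B\theta,
$$

*and $\mathbb P(Y_I\ne Y_{I^-})\le\tau_j$ in each generation $j\ge1$. The laws $R_I$ of $Y_I$ satisfy $\operatorname{MMD}(R_I,P_I)\le B\theta$.*

The measures $R_I$ overlap heavily, so they can be discretized together.

**Proposition 6 (Shared nodes).** *For $0<\delta\le\theta$, there are probability measures $\widehat R_J$, $J\in\mathcal D_{2m}$, supported on one finite set $S$, such that $\operatorname{MMD}(\widehat R_J,R_J)\le CB\delta$ and*

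$$
|S|\le C\delta^{-2}\cdot
\begin{cases}
\theta^{-1/(2\alpha)},&\alpha>1/4,\\
(m+1)\,\theta^{-2},&\alpha=1/4,\\
\theta^{2-1/\alpha},&\alpha<1/4.
\end{cases}
$$

Negative weights can cancel the bias in Proposition 5. To measure how much negative mass this takes, define

$$
V_1(x,u)=\Phi(x+u)-\Phi(x),\qquad V_2(x,u)=V_1(x,u)-D\Phi(x)u .
$$

**Proposition 7 (Stable finite differences).** *Let $k\in\{1,2\}$, $x\in\mathcal X$, $u\ne0$ and $q\in\mathbb N$. There is a signed measure $\sigma$ with total mass zero, at most $Cq$ atoms and total variation at most $Cq$, such that*

$$
\big\|\mu_\sigma-\|u\|^{-k}V_k(x,u)\big\|_{\mathcal H}\le Ce^{-cq}.
$$

*The constants are absolute.*

## 4 Localization of the components

With nonnegative weights, the main lower bound combines two facts. Order $\varepsilon^{-2}$ components must be in use at most times, and each component is useful only during a period of length $O(\varepsilon^{1/(2\alpha)})$.

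Assouad's theorem [14] states that the $\alpha$-th power of a doubling metric, $0<\alpha<1$, admits a bi-Lipschitz embedding into some $\mathbb R^d$. Hence there are $d=d(\alpha)$ and $\gamma\colon[0,1]\to\mathbb R^d$ with $\gamma(0)=0$ and

$$
c|s-t|^\alpha\le|\gamma(s)-\gamma(t)|\le|s-t|^\alpha. \tag{2}
$$

For $\alpha=1$ we take $d=1$ and $\gamma(t)=t$. Write $\mathcal X=\mathcal X_0\oplus\mathbb R^d$. For a random unit vector $U$ in $\mathcal X_0$, put

$$
P(t)=\operatorname{Law}(U+\gamma(t)). \tag{3}
$$

Let $n\in\mathbb N$ and $0<w\le1\le H$. We call the curve (3) *$(n,w,H)$-resistant* if, for every family $\mathcal G$ of at most $n$ Gaussian measures, there is $f\in\mathcal H$ with

$$
\|f\|_{\mathcal H}\le H\sqrt n,\qquad |f|\le H\sqrt\varphi,\qquad \inf_tP(t)(f)\ge w,\qquad |\nu(f)|\le\frac w{12}\quad(\nu\in\mathcal G). \tag{4}
$$

**Proposition 8 (Localization).** *There is $c_*=c_*(\alpha)>0$ with the following property. Let $P$ be $(n,w,H)$-resistant, and suppose that*

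$$
\varepsilon\le\frac{c_*w}{H\sqrt n},\qquad b+\varepsilon\le\frac{c_*w^2}{H^2}. \tag{5}
$$

*Then every temporal mixture with negative mass at most $b$ and $\mathcal L_2(P,Q)\le\varepsilon$ satisfies*

$$
K\ge c\,n\left(\frac{w^2\Lambda}{H^2(b+\varepsilon)}\right)^{1/(2\alpha)} .
$$

A single Gaussian can match any mean and covariance, so resistance must be certified by higher moments.

**Proposition 9 (Resistant curves).** *Let $n\in\mathbb N$.*

*(i) Let $e_1,\dots,e_{6n}\in\mathcal X_0$ be orthonormal. Suppose that $U$ is uniform on these vectors with probability $p>0$, and orthogonal to all of them otherwise. Then (3) is $(n,p/(2e),6)$-resistant, and (4) holds with $\nu(f)=0$ for $\nu\in\mathcal G$.*

*(ii) For every $r\in\mathbb N$, there is an $(n,1/(2e),C_r)$-resistant curve for which $U$ is uniform on at most $C_rn$ points in dimension at most $C_rn^{2/r}\log(2n)$.*

## 5 Final remarks

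Keeping the components fixed and the weights nonnegative is what makes the temporal model of [1] interpretable. For the Gaussian radial kernel, these two requirements together lower the worst-case exponent for Lipschitz curves from $1/2$ to exactly $2/5$.

We have not determined the logarithmic factor at $\alpha=1/4$, nor the analogue of (1) for $\alpha\le1/2$ or for $b_0<b<\infty$. The results concern best approximation and do not address the convergence of gradient-based fitting. Polynomial and anisotropic kernels are natural next cases.

## References

[1] D. López-Montero, A. Álvarez-López and M. Matabuena. Gaussian mixture models in Hilbert spaces via kernel methods. arXiv:2605.05996, 2026.

[2] A. Álvarez-López and M. Matabuena. Continuous-time learning of probability distributions: a case study in a digital trial of young children with type 1 diabetes. arXiv:2603.24427, 2026.

[3] Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

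[4] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. arXiv:1802.01751, 2018.

[5] S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. arXiv:2107.09597, 2021.

[6] S. Neumayer, M. Schäfer and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

[7] R. DeVore, G. Petrova, J. W. Siegel and P. Wojtaszczyk. Constrained Kolmogorov widths. arXiv:2606.28587, 2026.

[8] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, LNCS 2179, 58–67, 2001.

[9] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[10] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 1026–1043, 2015.

[11] J. Wangni, J. Wang, J. Liu and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. *NeurIPS*, 2018.

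[12] P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[13] T. Tao. A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound. Blog post, 2016.

[14] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 429–448, 1983.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706, 1994.

---

**Appendix organization.** Appendix A collects standard facts on the kernel and on sampling. Appendix B proves Propositions 5–9 and then deduces the results of Section 2.

## A Background

### A.1 The feature map

Let $G\sim\mathcal N(0,1)$ and $\|v\|=1$. Since $\langle\Phi(x+sv),\Phi(x+s'v)\rangle_{\mathcal H}=\mathbb Ee^{i(s-s')G}$, the assignment

$$
\Phi(x+sv)\longmapsto e^{isG},\qquad s\in\mathbb R, \tag{6}
$$

extends to a real-linear isometry from the closed span of these features into $L^2$. The derivative $D\Phi(x)u=\langle\cdot-x,u\rangle\kappa(x,\cdot)$ is linear in $u$, and (6) sends $D\Phi(x)v$ to $iG$. Using $|e^{iy}-1|\le|y|$ and $|e^{iy}-1-iy|\le y^2/2$, we obtain

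$$
\|D\Phi(x)u\|_{\mathcal H}=\|u\|,\qquad \|V_k(x,u)\|_{\mathcal H}\le\|u\|^k\quad(k=1,2). \tag{7}
$$

In particular, $\operatorname{MMD}\le W_1$.

### A.2 Test functions and tilted Gaussians

The expansion $\kappa(x,y)=\varphi(x)\varphi(y)\sum_j\langle x^{\otimes j},y^{\otimes j}\rangle/j!$ shows that, for $T_j\in\mathcal X^{\otimes j}$,

$$
\Big\|\,x\mapsto\varphi(x)\sum_j\langle T_j,x^{\otimes j}\rangle\Big\|_{\mathcal H}^2\le\sum_jj!\,\|T_j\|^2. \tag{8}
$$

Expanding the cosine in its Taylor series gives, for a unit vector $v$ and real $\omega,s$,

$$
\big\|\,x\mapsto\varphi(x)\cos(\omega\langle x,v\rangle-s)\big\|_{\mathcal H}\le e^{\omega^2/2}. \tag{9}
$$

If $\nu$ is Gaussian, then so is the *tilted measure* $\tilde\nu=\varphi\nu/\nu(\varphi)$. Indeed, $\nu$ and $\varphi$ both factorize in an eigenbasis of the covariance of $\nu$, so $\tilde\nu$ has independent Gaussian coordinates.

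### A.3 Sampling in Hilbert spaces

*Maurey's argument.* Let $V$ be a Hilbert-valued random element and $A$ a random variable with $\|V\|\le A$ and $0<a=\mathbb EA<\infty$. For every $n$ there are outcomes $(V^{(l)},A^{(l)})$ with

$$
\Big\|\mathbb EV-\frac an\sum_{l=1}^n\frac{V^{(l)}}{A^{(l)}}\Big\|\le\frac a{\sqrt n}. \tag{10}
$$

To see this, sample independently from the law with density $A/a$ and compute the variance. Terms with $a=0$ vanish and will be omitted.

*Bernstein's inequality.* Let $Z$ be a sum of independent centered Hilbert-valued terms with norms at most $M$ and second moments summing to at most $s^2$. By [15, Theorem 3.4],

$$
\mathbb P(\|Z\|\ge y)\le2\exp\Big(-\frac{y^2}{2s^2+2My/3}\Big).
$$

For any $N$ such sums, a union bound and integration give

$$
\mathbb E\max_{l\le N}\|Z_l\|\le C\big(s\sqrt{\log2N}+M\log2N\big). \tag{11}
$$

### A.4 From a time grid to a temporal mixture

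Let $P\in\mathcal C_\alpha$. Suppose that each $P_I$, $I\in\mathcal D_L$, is within MMD $\delta$ of a signed measure with total mass one and negative mass at most $b$, and that all these measures are supported on the same $K$ points.

Interpolate the weights linearly between grid points, keeping them constant on the last interval. By convexity, the constraints are preserved and the uniform error is at most $\delta+2^{-\alpha L}$.

Next replace each $\delta_x$ by $\mathcal N(x,s^2v\otimes v)$, where $\|v\|=1$. This adds at most $s\max_t\sum_k|\pi_k(t)|$ to the error. For small $s>0$, we obtain a temporal mixture with continuous weights, nonzero covariances and $\mathcal L_\infty\le2\delta+2^{-\alpha L}$.

## B Proofs

### B.1 Proof of Proposition 5

In generation $0$, take any $X_I\sim P_I$ and set $Y_I=X_I$. In later generations, draw $X_I$ given $X_{I^-}$ according to an optimal $W_1$ coupling. In generation $j\ge1$, the increment $\Delta_I=X_I-X_{I^-}$ then satisfies $\mathbb E\|\Delta_I\|\le2^{-\alpha(m+j)}$. Put

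$$
h_j=\beta_j\theta\,2^{\alpha(m+j)},\qquad q_I=\min\{1,\|\Delta_I\|/h_j\}.
$$

Conditionally on all the $X_I$, let $\chi_I$ be independent Bernoulli variables with means $q_I$. Define

$$
Y_I=Y_{I^-}+\frac{\chi_I}{q_I}\Delta_I,
$$

where the last term is zero if $\Delta_I=0$. Then

$$
\mathbb P(Y_I\ne Y_{I^-})\le\mathbb Eq_I\le2^{-\alpha(m+j)}/h_j=\tau_j .
$$

The difference $Y_J-X_J$ is the sum of $(\chi_I/q_I-1)\Delta_I$ over the intervals $I\supseteq J$ of generation at least one. These terms are conditionally independent and centered. Their conditional second moments are

$$
\|\Delta_I\|^2(1/q_I-1)\le h_j\|\Delta_I\|,
$$

with expectation at most $\beta_j\theta$. Summing over $j$ gives $\mathbb E\|Y_J-X_J\|^2\le B\theta$.

Finally, $\mathbb E[D\Phi(X_J)(Y_J-X_J)]=0$, so

$$
\mu_{R_J}-\mu_{P_J}=\mathbb E\,V_2(X_J,Y_J-X_J). \tag{12}
$$

By (7), this has norm at most $B\theta$. ∎

### B.2 Proof of Proposition 6

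**Step 1 (new and surviving mass).** In generation $0$, let $\lambda_I=R_I$. In generation $j\ge1$, let $\lambda_I=(R_I-R_{I^-})_+$, and let $s_I\colon\mathcal X\to[0,1]$ be a Borel density of $R_I\wedge R_{I^-}$ with respect to $R_{I^-}$. By the coupling in Proposition 5,

$$
R_I=s_IR_{I^-}+\lambda_I,\qquad \lambda_I(\mathcal X)=R_{I^-}(1-s_I)\le\tau_j .
$$

Define $f_{I,I}=1$, and $f_{I,J}=s_Jf_{I,J^-}$ for $J\subsetneq I$. Induction gives

$$
R_J=\sum_{I\supseteq J}f_{I,J}\,\lambda_I, \tag{13}
$$

where the sum starts at generation $0$. Every term is a nonnegative measure.

Fix $I$ in generation $j$. Put $g_I=1$, and $g_J=f_{I,J^-}-f_{I,J}=(1-s_J)f_{I,J^-}$ for $J\subsetneq I$. By (13), $f_{I,J^-}\lambda_I\le R_{J^-}$. Thus, for $J\subseteq I$ in generation $j+i$,

$$
0\le g_J\le1,\qquad \lambda_I(g_J)\le\tau_{j+i}\le2^{-\alpha i}\tau_j. \tag{14}
$$

**Step 2 (sampling the new mass).** Let $n_j=\lceil(\tau_j/(\beta_j\delta))^2\rceil$. Since $\delta\le\theta$ and $\beta_j\le1$,

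$$
\sqrt{n_j}\ge\frac{\tau_j}{\beta_j\delta}\ge2^{2\alpha(m-j)}. \tag{15}
$$

If $\lambda_I=0$, set $\hat\lambda_I=0$. Otherwise draw $n_j$ independent points from $\lambda_I/\lambda_I(\mathcal X)$, and let $\hat\lambda_I$ give each of them mass $\lambda_I(\mathcal X)/n_j$.

To control total mass as well, put $\Psi=(\Phi,1)\in\mathcal H\oplus\mathbb R$ and $Z(g)=\int g\Psi\,d(\hat\lambda_I-\lambda_I)$. There are $2^i$ intervals $J\subseteq I$ in generation $j+i$. For each, $Z(g_J)$ is a sum of independent centered terms of norm at most $3\tau_j/n_j$. By (14), their second moments sum to at most $2\cdot2^{-\alpha i}\tau_j^2/n_j$.

Since $f_{I,J}=g_I-\sum_{J\subseteq J'\subsetneq I}g_{J'}$, applying (11) in each generation gives

$$
\mathbb E\max_{J\subseteq I}\|Z(f_{I,J})\|
\le C\tau_j\sum_{i=0}^{m-j}\left(\sqrt{\frac{(i+1)2^{-\alpha i}}{n_j}}+\frac{i+1}{n_j}\right)
\le\frac{C\tau_j}{\sqrt{n_j}}\le C\beta_j\delta .
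$$

Here we used $(m-j+1)^2\le C\sqrt{n_j}$, which follows from (15). For each $I$ separately, fix a sample for which the maximum is at most $C\beta_j\delta$. Let $S$ be the union of these samples.

**Step 3 (normalization and counting).** For $J\in\mathcal D_{2m}$, the measure $\rho_J=\sum_{I\supseteq J}f_{I,J}\hat\lambda_I$ is nonnegative and supported on $S$. By (13) and Step 2, both $\operatorname{MMD}(\rho_J,R_J)$ and $|\rho_J(\mathcal X)-1|$ are at most $CB\delta$.

Let $\widehat R_J$ be the normalization of $\rho_J$, or any probability measure on $S$ if $\rho_J=0$. Since $\|\Phi\|_{\mathcal H}=1$, this changes the embedding by at most $|\rho_J(\mathcal X)-1|$. The error bound follows.

By (15), rounding up at most doubles $n_j$, so

$$
|S|\le\sum_{j=0}^m2^{m+j}n_j\le2\delta^{-2}\,2^m\sum_{j=0}^m2^{(1-4\alpha)j}\beta_j^{-4}.
$$

We have $\beta_j^{-4}\le2^{|4\alpha-1|\min\{j,m-j\}/2}$. The last sum is therefore $O(1)$ if $\alpha>1/4$, equal to $m+1$ if $\alpha=1/4$, and $O(2^{(1-4\alpha)m})$ if $\alpha<1/4$. Substituting $2^m=\theta^{-1/(2\alpha)}$ gives the three bounds. ∎

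### B.3 Proof of Proposition 7

Let $r=\|u\|$. The isometry (6), with $v=u/r$, sends $r^{-k}V_k(x,u)$ to $F_k(G)$, where

$$
F_1(y)=\frac{e^{iry}-1}{r},\qquad F_2(y)=\frac{e^{iry}-1-iry}{r^2}.
$$

We must approximate $F_k$ in $L^2(\mathcal N(0,1))$ by a sum $\sum_l\sigma_le^{is_ly}$ of $O(q)$ terms, with real coefficients satisfying $\sum\sigma_l=0$ and $\sum|\sigma_l|\le Cq$.

Put $h=q^{-1/2}$ and $z=(e^{ihy}-e^{-ihy})/2$. For $1\le l\le q$, the power $z^l$ is an exponential sum with frequencies in $\{-qh,\dots,qh\}$. Its coefficients are real, sum to zero, and have absolute sum one.

If $|hy|\le1/2$, then $|z|\le1/2$ and $ihy=\operatorname{arsinh}z$. The Taylor coefficients of $\operatorname{arsinh}$ are real, with absolute sum $\arcsin1=\pi/2$. We distinguish two cases.

- If $r\le h$, substitute $iry=(r/h)\operatorname{arsinh}z$ in the exponential series. On $|hy|\le1/2$ this gives $F_k(y)=\sum_{l\ge1}c_lz^l$, with real $c_l$ and
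$$
\sum_l|c_l|\le r^{-k}\sum_{j\ge k}\frac1{j!}\Big(\frac{\pi r}{2h}\Big)^j\le Ch^{-k}\le Cq .
$$

- If $r>h$, keep the term $(e^{iry}-1)/r^k$, whose coefficients have absolute sum at most $2q$. For $k=2$, expand the remaining term as $-iy/r=-(hr)^{-1}\operatorname{arsinh}z$. This series has absolute coefficient sum at most $\pi q/2$.

In each case, truncate the series at $l=q$. The result has the required form. Its error is at most $Cq2^{-q}$ for $|y|\le\sqrt q/2$, and at most $Cq(1+y^2)$ for all real $y$. Since $\mathbb P(|G|>\sqrt q/2)\le2e^{-q/8}$, the Cauchy–Schwarz inequality bounds the $L^2$ error by $Ce^{-cq}$. ∎

### B.4 Proof of Proposition 8

By Markov's inequality, the set $E=\{t:\operatorname{MMD}(P(t),Q(t))\le2\varepsilon\}$ has measure at least $3/4$. We take $c_*\le1/8$, so that $\sum_k|\pi_k(t)|\le1+2b\le3$. Let $a_k=\nu_k(\varphi)$, and let $z_k$ be the $\mathbb R^d$ part of the mean of $\tilde\nu_k$.

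**Step 1 (a nonnegative test function).** Let $\omega=\sqrt{2\Lambda}$, and write $x_1,\dots,x_d$ for the coordinates of $x$ in $\mathbb R^d$. Define

$$
g_t(x)=\varphi(x)\sum_{i=1}^d\int_0^1\Big(1-\cos\big(s\omega(x_i-\gamma_i(t))\big)\Big)\,ds .
$$

Then $0\le g_t\le2d$ and $P(t)(g_t)=0$. By (9), $\|g_t\|_{\mathcal H}\le2de^\Lambda=2d(e+b/\varepsilon)$. For $t\in E$, it follows that

$$
\sum_k|\pi_k(t)|\,\nu_k(g_t)\le Q(t)(g_t)+4db\le2\varepsilon\|g_t\|_{\mathcal H}+4db\le C(b+\varepsilon). \tag{16}
$$

If $Y$ is a real Gaussian variable with mean $y$, then $\mathbb E\cos(sY)\le(\cos sy)_+$. Moreover,

$$
\int_0^1\big(1-(\cos sy)_+\big)\,ds\ge c\min\{1,y^2\}.
$$

Indeed, the integral is continuous, is positive for $y\ne0$, is asymptotic to $y^2/6$ at zero, and tends to $1-1/\pi$ at infinity. Applying these facts to each coordinate under $\tilde\nu_k$ gives

$$
\nu_k(g_t)\ge c\,a_k\min\{1,\omega^2|z_k-\gamma(t)|^2\}. \tag{17}
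$$

**Step 2 (distant components contribute little).** For a large constant $C_0=C_0(\alpha)$, define $\rho>0$ by

$$
\omega^2\rho^2=C_0H^2(b+\varepsilon)/w^2 .
$$

If $c_*\le1/C_0$, then $\omega\rho\le1$ by (5). Call $k$ *active at time $t$* if $|z_k-\gamma(t)|\le\rho$. For $t\in E$, (16) and (17) give

$$
\sum_{k\text{ inactive}}|\pi_k(t)|\,a_k\le\frac{Cw^2}{C_0H^2}\le\frac{w^2}{48H^2},
$$

where the last inequality fixes $C_0$. If $|f|\le H\sqrt\varphi$, then $|\nu_k(f)|\le H\sqrt{a_k}$ by Jensen's inequality. By Cauchy–Schwarz,

$$
\sum_{k\text{ inactive}}|\pi_k(t)|\,|\nu_k(f)|\le H\Big(3\cdot\frac{w^2}{48H^2}\Big)^{1/2}=\frac w4. \tag{18}
$$

**Step 3 (counting active components).** Suppose that at most $n$ components are active at some $t\in E$. Choose $f$ as in (4) for this family. Then (4), (5) and (18) yield

$$
w\le P(t)(f)\le2\varepsilon H\sqrt n+Q(t)(f)\le\frac w4+3\cdot\frac w{12}+\frac w4<w,
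$$

a contradiction. Hence more than $n$ components are active at every $t\in E$.

By (2), each component is active on a set of times of diameter at most $C\rho^{1/\alpha}$. Integrating the number of active components over $E$ gives $3n/4\le CK\rho^{1/\alpha}$. Substituting the value of $\rho$ proves the claim. ∎

### B.5 Proof of Proposition 9

On the support of $P(t)$, the function $\varphi$ takes the constant value $e^{-(1+|\gamma(t)|^2)/2}\ge1/e$. Fix a family $\mathcal G$ of at most $n$ Gaussian measures.

*Proof of (i).* Let $N=6n$ and $F=\operatorname{span}\{e_1,\dots,e_N\}$. Project the means of the tilted measures $\tilde\nu$, $\nu\in\mathcal G$, onto $F$. Let $R$ be the orthogonal projector onto the span of these projections. Let $\Pi$ be the orthogonal projector of $\mathcal X$ onto the orthogonal complement of that span in $F$. Set

$$
T=\sum_{i=1}^Ne_i^{\otimes3},\qquad f(x)=\varphi(x)\sum_{i=1}^N\langle e_i,\Pi x\rangle^3=\varphi(x)\langle\Pi^{\otimes3}T,x^{\otimes3}\rangle .
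$$

By (8), $\|f\|_{\mathcal H}\le\sqrt{6N}=6\sqrt n$. Also $|f(x)|\le\varphi(x)\|x\|^3\le6\sqrt{\varphi(x)}$.

For $\nu\in\mathcal G$, the vector $\Pi x$ is a centered Gaussian under $\tilde\nu$. Its third moments vanish, so $\nu(f)=0$.

Let $R_1,R_2,R_3$ denote $R$ acting on the three factors of $F^{\otimes3}$. These projectors commute, so on $F^{\otimes3}$,

$$
\Pi^{\otimes3}=\prod_{l=1}^3(\mathrm{Id}-R_l)\succeq\mathrm{Id}-R_1-R_2-R_3 .
$$

Since $\langle R_lT,T\rangle=\operatorname{tr}R\le n$, we obtain $\langle\Pi^{\otimes3}T,T\rangle\ge N-3n=N/2$. The function $f$ vanishes on $F^\perp$. Therefore

$$
P(t)(f)\ge\frac p{eN}\langle\Pi^{\otimes3}T,T\rangle\ge\frac p{2e}.
$$

*Proof of (ii).* Let $w=1/(2e)$ and $N=Dn$, where the integer $D=D(r)\ge2$ is chosen below. In dimension $\lceil6N^{2/r}\log N\rceil$ there are unit vectors $v_1,\dots,v_N$ with $|\langle v_i,v_l\rangle|\le N^{-1/r}$ for $i\ne l$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2N^{-3}$. Let $U$ be uniform on these vectors.

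For $j\ge r$, the Gram matrix of the $v_i^{\otimes j}$ has absolute row sums at most $2$, and hence norm at most $2$. In particular,

$$
\sum_i\langle v_i,x\rangle^{2j}\le2\|x\|^{2j}\qquad(j\ge r). \tag{19}
$$

For $A\subseteq\{1,\dots,N\}$, let $f_A(x)=\varphi(x)\sum_{i\in A}\langle v_i,x\rangle^{4r}$. The Gram bound, (8) and (19) give

$$
\|f_A\|_{\mathcal H}^2\le2(4r)!\,N,\qquad 0\le f_A\le C_r\sqrt\varphi,\qquad P(t)(f_A)\ge\frac{|A|}{eN}.
$$

For a Gaussian measure $\nu$, put $y_i=\nu(\varphi\,\langle v_i,\cdot\rangle^{4r})$. Every real Gaussian variable $Y$, centered or not, satisfies $\mathbb EY^{4r}\le C_r(\mathbb EY^{2r})^2$. By (19) and Cauchy–Schwarz,

$$
\sum_i\sqrt{y_i}\le C_r\sqrt{\nu(\varphi)}\;\tilde\nu\big(\|\cdot\|^{2r}\big)\le C_r\sqrt{\nu\big(\varphi\,\|\cdot\|^{4r}\big)}\le M_r,
$$

where $M_r$ depends only on $r$. At most $12M_r^2/w$ indices satisfy $\sqrt{y_i}>w/(12M_r)$. The sum of $y_i$ over the other indices is at most $w/12$.

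Remove the exceptional indices of every $\nu\in\mathcal G$, and let $A$ be the remaining set. If $D\ge24M_r^2/w$, then $|A|\ge N/2$, and $f_A$ satisfies (4). ∎

### B.6 Proof of Theorem 1

**Step 1 (upper bound).** Apply Propositions 5 and 6 with $\delta=\theta$, and then Appendix A.4 with $L=2m$. This gives a temporal mixture with nonnegative weights, $|S|$ components and $\mathcal L_\infty\le CB\theta$. Choose the least $m$ with $CB\theta\le\varepsilon$.

If $\alpha\ne1/4$, then $\theta\asymp\varepsilon$. If $\alpha=1/4$, then $m\asymp\log(1/\varepsilon)$ and $\theta\asymp\varepsilon/\log(1/\varepsilon)$. Proposition 6 gives the stated upper bounds.

**Step 2 (a moving point cloud).** Use Proposition 9(i) with $p=1$ and $n=\lfloor(c_*/(12e\varepsilon))^2\rfloor$. Condition (5) holds when $\varepsilon$ and $b$ are below a constant depending on $\alpha$. For every $\alpha\in(0,1]$, Proposition 8 shows that $\mathcal L_2\le\varepsilon$ requires

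$$
K\ge c\,\varepsilon^{-2}\big(\Lambda/(b+\varepsilon)\big)^{1/(2\alpha)}. \tag{20}
$$

For $b=0$, this reads $K\ge c\,\varepsilon^{-2-1/(2\alpha)}$.

**Step 3 (a moving point).** This is the standard dimension argument for Kolmogorov widths. Divide $[0,1]$ into equal intervals $I_1,\dots,I_{2K}$, and let $e_1,\dots,e_{2K}$ be orthonormal. For $t\in I_j$, set

$$
x(t)=\tfrac12\operatorname{dist}(t,\partial I_j)^\alpha e_j,\qquad P(t)=\delta_{x(t)}.
$$

Then $\|x(s)-x(t)\|\le|s-t|^\alpha$, so $P\in\mathcal C_\alpha$.

By (8), $\|\int x\varphi(x)\,d\sigma(x)\|\le\|\mu_\sigma\|_{\mathcal H}$ for every finite signed measure $\sigma$. For any real weights, the vectors $\int x\varphi\,dQ(t)$ lie in a fixed subspace $F$ of dimension at most $K$. Since $\sum_j\operatorname{dist}(e_j,F)^2\ge2K-K=K$,

$$
\mathcal L_2(P,Q)^2\ge\sum_{j=1}^{2K}\operatorname{dist}(e_j,F)^2\int_{I_j}\|x(t)\|^2\varphi(x(t))^2\,dt\ge cK^{-2\alpha}. \tag{21}
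$$

Thus $K\ge c\,\varepsilon^{-1/\alpha}$ is also necessary. Steps 2 and 3 together give all the stated lower bounds. ∎

### B.7 Proof of Theorem 2

For $I\in\mathcal D_\ell$ with $\ell\ge1$, an optimal coupling $(X,X+\Delta)$ of $P_{I^-}$ and $P_I$ gives

$$
\mu_{P_I}-\mu_{P_{I^-}}=\mathbb E\,V_1(X,\Delta),\qquad \mathbb E\|\Delta\|\le2^{-\alpha\ell}. \tag{22}
$$

*Proof of (i).* Apply Proposition 9(i) with $p=1$, $n=K$ and $\mathcal G=\{\nu_1,\dots,\nu_K\}$. Then $Q(t)(f)=0$ for any real weights, so $\operatorname{MMD}(P(t),Q(t))\ge1/(12e\sqrt K)$ for all $t$. Together with (21), this proves the lower bound.

For the upper bound, let $L\in\mathbb N$ and put

$$
\delta=2^{-\alpha L},\qquad \beta'_\ell=2^{-|2\alpha-1|\min\{\ell,L-\ell\}/4},\qquad n_\ell=\big\lceil\big(2^{-\alpha\ell}/(\beta'_\ell\delta)\big)^2\big\rceil .
$$

Approximate $P(0)$ to within $\delta$ by $n_0$ equally weighted points. For $1\le\ell\le L$, apply (10) to each increment (22), with $A=\|\Delta\|$ and $n=n_\ell$. This gives a signed measure with total mass zero, at most $2n_\ell$ atoms, and error at most $\beta'_\ell\delta$.

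Summing over ancestors approximates every $P_I$, $I\in\mathcal D_L$, to within $C\delta$. The total number of atoms is at most

$$
C\delta^{-2}\sum_{\ell=0}^L2^{(1-2\alpha)\ell}(\beta'_\ell)^{-2}\le C\delta^{-\max\{2,1/\alpha\}}.
$$

Appendix A.4 completes the proof.

*Proof of (ii).* The lower bound is (20). For the upper bound, let $b\le1$. It suffices to reach error $O(\varepsilon)$, because rescaling $\varepsilon$ by a constant changes the right side of (1) by a bounded factor.

**Step 1 (a coarse nonnegative approximation).** Let $c_1\in(0,1)$ be a small constant, fixed in Step 3. Choose $m$ so that

$$
\frac{c_1b}{4\Lambda}\le\theta\le\frac{c_1b}{\Lambda}.
$$

If $b/\varepsilon$ is below a constant depending on $c_1$, which includes $b=0$, the claim already follows from Theorem 1. We may therefore assume that $b/\varepsilon$ is large enough to ensure $\theta\ge\varepsilon$.

Proposition 6 with $\delta=\varepsilon$ gives probability measures $\widehat R_J$ on $O(\varepsilon^{-2}\theta^{-1/(2\alpha)})$ shared points, with $\operatorname{MMD}(\widehat R_J,R_J)\le C\varepsilon$.

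**Step 2 (signed corrections).** Let $L\ge2m$ be the least integer with $2^{-\alpha L}\le\varepsilon$. For $I\in\mathcal D_L$ contained in $J\in\mathcal D_{2m}$,

$$
\mu_{P_I}=\mu_{R_J}+(\mu_{P_J}-\mu_{R_J})+\sum_{I\subseteq I'\subsetneq J}\big(\mu_{P_{I'}}-\mu_{P_{(I')^-}}\big). \tag{23}
$$

Thus one correction is attached to each interval of $\mathcal D_{2m+i}$, for $0\le i\le L-2m$. By (12) and (22), it has the form $\pm\mathbb EV_k(X,\Delta)$, where $k\in\{1,2\}$ and

$$
a=\mathbb E\|\Delta\|^k\le C\theta2^{-\alpha i}.
$$

Apply (10) to this correction with $A=\|\Delta\|^k$ and

$$
n_i=\big\lceil\big(\theta2^{-\alpha i}/(\beta''_i\varepsilon)\big)^2\big\rceil,\qquad \beta''_i=2^{-(2\alpha-1)i/4}.
$$

The error is at most $C\beta''_i\varepsilon$. Rounding up costs only a constant factor, since $\theta2^{-\alpha i}\ge2^{-\alpha L}\ge\varepsilon/2$.

Next replace each of the $n_i$ normalized terms by the measure from Proposition 7. Take $q\asymp\Lambda$, so that its error is at most $Ce^{-\Lambda}\le C\varepsilon/b$. The correction becomes a signed measure with total mass zero, at most $C\Lambda n_i$ atoms and total variation at most $C\Lambda a$. The additional error is at most $Ca\varepsilon/b$.

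**Step 3 (error, negative mass and size).** Add the corrections in (23) to $\widehat R_J$. The resulting measure has total mass one. Its distance from $P_I$ is at most

$$
C\varepsilon+C\sum_i\big(\beta''_i\varepsilon+\theta2^{-\alpha i}\varepsilon/b\big)\le C\varepsilon .
$$

Its negative mass is at most $C\Lambda\theta\le Cc_1b$, with $C$ independent of $c_1$. We fix $c_1$ so that this is at most $b$.

The number of atoms used by all corrections together is at most

$$
C\Lambda\sum_i2^{2m+i}n_i\le C\Lambda\,\theta^{2-1/\alpha}\varepsilon^{-2}\le C\theta^{1-1/\alpha}\varepsilon^{-2}\le C\theta^{-1/(2\alpha)}\varepsilon^{-2},
$$

where we used $\Lambda\theta\le1$ and $\alpha>1/2$. Since $\theta\asymp(b+\varepsilon)/\Lambda$, Appendix A.4 gives the upper bound in (1). ∎

### B.8 Proof of Proposition 3

We take $\alpha=1$, $\gamma(t)=t$ and $b=0$.

*Proof of (i).* Fix an integer $r>4/\xi$. Use Proposition 9(ii) with the largest $n$ allowed by (5), so that $n\asymp_\xi\varepsilon^{-2}$. The dimension is $O_\xi(\varepsilon^{-4/r}\log(1/\varepsilon))$, which is at most $\varepsilon^{-\xi}$ for $\varepsilon\le\varepsilon_0(\xi)$. Proposition 8 gives $K\ge c_\xi\varepsilon^{-5/2}$.

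*Proof of (ii).* Split an orthonormal sequence in $\mathcal X_0$ into blocks of sizes $6\cdot2^j$, $j\ge1$. Let $U$ be uniform on block $j$ with probability $1/(j(j+1))$. By Proposition 9(i), the curve is $(2^j,w_j,6)$-resistant for every $j$, where $w_j\asymp j^{-2}$.

Given a small $\varepsilon$, take the largest $j$ that satisfies the first condition in (5). Then $j\asymp\log(1/\varepsilon)$ and $2^j\asymp w_j^2\varepsilon^{-2}$, and the second condition also holds. Proposition 8 gives

$$
K\ge c\,2^jw_j\,\varepsilon^{-1/2}\ge c\,\varepsilon^{-5/2}\log^{-6}(1/\varepsilon).\qquad∎
$$

### B.9 Proof of Corollary 4

Since $\|\Phi\|_{\mathcal H}=1$, independence and Fubini's theorem give $\mathbb E\,\mathcal L_2(P_n,P)^2\le1/n$. For every $Q$ in the model, the triangle inequality and the near-optimality of $\widehat Q$ yield

$$
\mathcal L_2(P,\widehat Q)\le\mathcal L_2(P,Q)+2\mathcal L_2(P_n,P)+n^{-1/2}.
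$$

Choosing $Q$ by Theorem 1 proves the upper bound.

The curve used for (20) is the marginal curve of the process $U+\gamma(t)$. Take $b=0$, and let $\varepsilon$ be a sufficiently small multiple of $K^{-2\alpha/(4\alpha+1)}$. By (20), every member of the model then has $\mathcal L_2$ error greater than $\varepsilon$. The same is therefore true of every estimator with values in the model. ∎
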